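\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{A cubic law for small noise and small control cost in a\\ stochastic parabolic Neumann boundary control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a box-constrained tracking problem for a parabolic equation in which the control and an additive noise of intensity $\varrho$ enter through the same Neumann condition. The noise has a fixed deterministic profile, possibly of rank one, and the target belongs to a filtration independent of it. Without control cost, the optimal control is bang-bang wherever the noise acts. For a continuous, nowhere vanishing profile, the noise regularizes the problem on the scale $\varrho^3$. The optimal control is nearly bang-bang when the control cost satisfies $\nu\ll\varrho^3$, and a finite element discretization converges uniformly in $\nu\geqslant0$, for bounded sets of targets, when $\tau^{3/4}+h^{3/2}\ll\varrho^3$. If zero lies strictly between the control bounds, both thresholds are sharp, and for the zero target we find the limit of the rescaled optimal value along $\nu=\theta\varrho^3$.
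\end{abstract}

\section{Introduction}

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\mathbb F$, let $\beta=(\beta_n)_{n\geqslant0}$ be a sequence of independent Brownian motions. Let $\mathcal O\subset\R^d$, $d=2,3$, be a bounded convex polytope with boundary $\Gamma$, and let $0<T<\infty$. For $\nu\geqslant0$ and $0<\varrho\leqslant1$ we study the problem
\begin{equation}\label{model}
\min_{u\in\Uad}\J_\nu(u):=\frac12\E\int_0^T\nm{y-y_d}_{L^2(\mathcal O)}^2\dd t+\frac\nu2\E\int_0^T\nm{u}_{L^2(\Gamma)}^2\dd t,
\end{equation}
where the state solves
\begin{equation}\label{state}
\begin{cases}
\partial_ty-\Delta y+y=0&\text{in }(0,T)\times\mathcal O,\\
\partial_{\mathbf n}y=u+\varrho\sum_{n}g_n\,\mathrm d\beta_n/\mathrm dt&\text{on }(0,T)\times\Gamma,\\
y(0)=0&\text{in }\mathcal O.
\end{cases}
\end{equation}
The profile $g=(g_n)\in L^2(\Gamma;\ell^2)$ is deterministic. The set $\Uad$ consists of the $\mathbb F$-progressive controls with $u_*\leqslant u\leqslant u^*$, for constants $u_*<u^*$. For $\nu>0$ this is the problem of Zhou and Li \cite{ZL}, with a deterministic and time-independent noise coefficient.

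Control and noise share one channel in \eqref{state}, so the controller tries to cancel a white noise. Two things prevent this: the cost $\nu$ and the bounds $u_*,u^*$. We ask which of the two prevails when both $\nu$ and $\varrho$ are small, and whether the noise can take over the stabilizing role that $\nu$ plays in the numerical analysis.

Let us review the related work. Problems with boundary control and boundary noise are treated by dynamic programming in \cite{DFT} and by the maximum principle in \cite{Gu}. For fixed $\nu>0$, Zhou and Li \cite{ZL} proved the rate $O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$ in the Brownian filtration, and Benner et al.\ \cite{BST} analyzed an unconstrained problem. These estimates do not cover the limit $\nu\to0$. For deterministic equations, rates in that limit are usually derived from a hypothesis on the unknown solution. The standard one is $|\{|\bar p|\leqslant s\}|\leqslant Cs^\kappa$ for the adjoint state $\bar p$. It gives growth of order $1+1/\kappa$ in $L^1$ and a regularization error $O(\nu^\kappa)$; see \cite{WW,DH,vD,vDH}. Such hypotheses can fail, since every admissible control is optimal for some target. Dom\'inguez Corella and Wachsmuth \cite{DW} showed that the bang-bang property is generic under linear perturbations. In stochastic control, bang-bang laws are classical for particular finite-dimensional models \cite{Be,Ha}, and a bang-bang property for time optimal control of stochastic heat equations is proved in \cite{LYZ}. On the other hand, the bang-bang principle does not extend to stochastic dynamics in general \cite{CGLR}. We know of no published result on \eqref{model} in the limit $\nu\to0$.

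Throughout, $\mathbb F$ is generated by $\beta$ and by an arbitrary independent filtration that carries $y_d$. We first prove that for $\nu=0$ the optimal control is bang-bang on $\{g\neq0\}$, for every such target. A single Brownian motion suffices. If $g$ is continuous and vanishes nowhere, we obtain the following quantitative results.
\begin{itemize}
\item For every $q>4$, the functional $\J_0$ grows at least like $\varrho^3\nm{u-\bar u_0}_{L^1}^q$ away from its minimizer $\bar u_0$, uniformly in the target. The regularization error in $L^1$ is $O((\nu/\varrho^3)^{1/(q-1)})$.
\item If $y_d=0$, $u_*<0<u^*$ and $\nu=\theta\varrho^3$, the optimal value divided by $\varrho^3$ converges as $\varrho\to0$. The limit is given by one scalar ergodic control problem. As $\theta$ goes from $0$ to $\infty$, the limiting mean square of the control goes from its bang-bang value to zero.
\item For targets of norm at most one, the scheme of \cite{ZL} has a control error bounded by a power of $(\tau^{3/4}+h^{3/2})/\varrho^3$, uniformly in $\nu\geqslant0$. If $u_*<0<u^*$, the worst-case error on fine meshes stays bounded below once this ratio is large.
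\end{itemize}
We do not claim that the exponent $4$ is optimal.

The main step is to identify the linear response to a noise impulse at time $t$ with an orthogonal projection. These projections decrease in $t$. Together with the boundedness of the control, this makes the response almost $1/2$-H\"older in $t$ in the mean square sense. The state produced by a boundary impulse is only $1/4$-H\"older in $t$, and the two facts are compatible only if the constraints are active most of the time. We borrow the Gaussian rotation of Maurey and Pisier \cite{Pi} and Marchaud's classical passage from second to first differences. Deducing regularization rates from the inactive sets of regularized solutions follows \cite{vD}. The reduction of finite-dimensional tracking problems to ergodic control of Brownian motion appears in \cite{CRT}.

Section 2 fixes the notation and the assumptions. Section 3 recalls the discrete problem and states the three theorems, which are proved in Section 4. Section 5 contains closing remarks, and the appendix treats the boundary heat kernel.

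\section{Preliminaries}

\noindent{\bf Conventions.} Put $\Sigma:=\Omega\times(0,T)\times\Gamma$, $\mathbb U:=L^2(\Sigma)$ and $\mathbb Y:=L^2(\Omega\times(0,T)\times\mathcal O)$. Norms and inner products without subscript refer to these spaces, their products and their $\ell^2$-valued versions, on which operators act componentwise. We also write $\nm\cdot$ for operator norms. The subscripts $\Gamma$, $\mathcal O$ and $1$ refer to $L^2(\Gamma)$, $L^2(\mathcal O)$ and $L^1(\Sigma)$. The orthogonal projection of $\mathbb U$ onto the $\mathbb F$-progressive processes is $\mathcal E_{\mathbb F}$; thus $(\mathcal E_{\mathbb F}v)(t)=\E[v(t)\mid\mathcal F_t]$ for a.e.\ $t$. The projection of $\R$ onto an interval $I$ is $\mathcal P_I$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $\mathcal O,T,u_*,u^*,g,q$ and the mesh regularity. They never depend on $\varrho,\nu,\tau,h$, the target or the filtration.

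\medskip\noindent{\bf Assumptions.} Condition (A) is always in force, while (B) is used only where stated.
\begin{itemize}
\item[(A)] $\mathbb F$ is the usual augmentation of the filtration generated by $\beta$ and by a filtration $\mathbb G$ independent of $\beta$. The target $y_d\in\mathbb Y$ is $\mathbb G$-progressive.
\item[(B)] The map $g:\Gamma\to\ell^2$ is continuous and vanishes nowhere.
\end{itemize}
The augmentation does not change the $L^2$ classes of progressive processes, and we will ignore it.

\medskip\noindent{\bf Definitions of $S$ and $G$.} Let $A$ be $\Delta-I$ in $L^2(\mathcal O)$ with the homogeneous Neumann condition, and let $\mathcal R$ be the adjoint of the trace operator $\tr:H^1(\mathcal O)\to L^2(\Gamma)$. The mild solution of \eqref{state} is $y=Su+G$, where
\[
(Su)(r):=\int_0^re^{(r-t)A}\mathcal Ru(t)\dd t,\qquad G:=\sum_n\int_0^Ta_t^n\dd\beta_n(t),\qquad a_t^n(r):=\varrho\,1_{\{r>t\}}e^{(r-t)A}\mathcal Rg_n .
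\]
We write $a_t=(a_t^n)_n$ and set $a_t:=0$ for $t\notin(0,T)$. The operator $S:\mathbb U\to\mathbb Y$ is bounded. It is injective, because the traces of the eigenfunctions of $A$ span a dense subspace of $L^2(\Gamma)$. Hence \eqref{model} has exactly one solution $\bar u_\nu$ for every $\nu\geqslant0$.

\medskip\noindent{\bf Definition of $e$.} Suppose that $u_*<0<u^*$. For $L>0$ and $\theta\geqslant0$, let
\begin{equation}\label{cell}
V(L,\theta):=\min_u\E\Big[\frac1{16\sqrt\pi}\int_0^L\!\!\int_0^L\frac{|X(t)-X(s)|^2}{|t-s|^{3/2}}\dd s\dd t+\frac\theta2\int_0^Lu^2\dd t\Big],\qquad e(\theta):=\sup_{L>0}\frac{V(L,\theta)}L .
\end{equation}
Here $u$ runs over the scalar processes with values in $[u_*,u^*]$ that are progressive for the filtration of $\beta_0$, and $X(t)=\int_0^tu\dd s+\beta_0(t)$. The function $e$ depends only on $u_*$ and $u^*$.

\section{Discrete problem and main results}

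We use the scheme of \cite{ZL}. Let $\tau=T/J$, $t_j=j\tau$ and $I_j=[t_j,t_{j+1})$. Let $\mathcal V_h$ be the space of continuous piecewise linear functions on a conforming, shape regular and quasi-uniform simplicial mesh of size $h$. Let $Q_h$ be the $L^2$ projection onto $\mathcal V_h$, extended to $H^1(\mathcal O)'$, and let $A_h$ be the Galerkin approximation of $A$. For $r\in I_j$, define
\begin{align*}
(S_{h,\tau}u)(r)&:=\sum_{i<j}(I-\tau A_h)^{-(j-i)}Q_h\mathcal R\int_{I_i}u\dd t,\\
G_{h,\tau}(r)&:=\varrho\sum_{i<j}(I-\tau A_h)^{-(j-i)}Q_h\mathcal R\sum_ng_n\big(\beta_n(t_{i+1})-\beta_n(t_i)\big).
\end{align*}
A \emph{discrete optimal control} $\bar U_\nu$ is a minimizer of
\[
\J_\nu^{h,\tau}(U):=\tfrac12\nm{S_{h,\tau}U+G_{h,\tau}-y_d}^2+\tfrac\nu2\nm U^2
\]
among the $U\in\Uad$ that are constant in time on each $I_j$. It exists, and it need not be unique if $\nu=0$. We set
\[
\eta:=\tau^{3/4}+h^{3/2}.
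\]

\begin{theorem}\label{thm1}
Assume {\rm(A)}. Then $\bar u_0\in\{u_*,u^*\}$ a.e.\ on $\Omega\times(0,T)\times\{g\neq0\}$. If {\rm(B)} also holds and $q>4$, then for all $u\in\Uad$ and $\nu\geqslant0$,
\begin{align}
\J_0(u)-\J_0(\bar u_0)&\geqslant c\varrho^3\nm{u-\bar u_0}_1^q,\label{growth}\\
\nm{\bar u_\nu-\bar u_0}_1&\leqslant C(\nu/\varrho^3)^{1/(q-1)},\label{tikh}\\
\J_\nu(u)-\J_\nu(\bar u_\nu)&\geqslant c\varrho^3\nm{u-\bar u_\nu}^{2q}.\label{growthnu}
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Assume {\rm(A)}, {\rm(B)}, $u_*<0<u^*$ and $y_d=0$. The function $e$ is concave, it is continuously differentiable on $(0,\infty)$, and
\[
e(\theta)\asymp(1+\theta)^{1/3},\qquad\lim_{\theta\to0}2e'(\theta)=|u_*u^*|,\qquad\lim_{\theta\to\infty}e'(\theta)=0 .
\]
If $\nu=\theta\varrho^3$ with $\theta$ fixed, then
\begin{align}
\lim_{\varrho\to0}\varrho^{-3}\J_\nu(\bar u_\nu)&=T\int_\Gamma|g|^3\,e\big(\theta/|g|^3\big)\dd x&&(\theta\geqslant0),\label{limit}\\
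\lim_{\varrho\to0}\nm{\bar u_\nu}^2&=2T\int_\Gamma e'\big(\theta/|g|^3\big)\dd x&&(\theta>0).\label{limitu}
\end{align}
\end{theorem}

\begin{theorem}\label{thm3}
Assume {\rm(A)} and {\rm(B)}, and let $q>4$. If $\nm{y_d}\leqslant1$, then for every $\nu\geqslant0$ and every discrete optimal control,
\begin{equation}\label{conv}
\nm{\bar u_\nu-\bar U_\nu}\leqslant C(\eta/\varrho^3)^{1/(2q)} .
\end{equation}
Conversely, if $u_*<0<u^*$, there are $c_0,C_0>0$ with the following property. Whenever $C_0\varrho^3\leqslant\eta\leqslant c_0$ and $0\leqslant\nu\leqslant\varrho^3$, there are a deterministic target with $\nm{y_d}\leqslant1$ and a discrete optimal control such that $\nm{\bar u_\nu-\bar U_\nu}\geqslant c_0$.
\end{theorem}

\begin{remark}
The independence in (A) cannot be dropped: for $y_d=Su+G$, any given $u\in\Uad$ is optimal when $\nu=0$. The same example applies without noise. The factor $\varrho^3$ in \eqref{growth} is optimal when $u_*<0<u^*$. Indeed, for $y_d=0$, Lemma \ref{cancel} gives a control that stays away from both bounds and has $\J_0\lesssim\varrho^3$.
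\end{remark}

\section{Proofs}

\subsection{Preliminary estimates}

The trace inequality $\nm{\tr\phi}_\Gamma^2\lesssim\nm\phi_{\mathcal O}\nm\phi_{H^1(\mathcal O)}$ (see \cite[Theorem 1.5.1.10]{Gr}) and the spectral theorem give $\nm{\tr e^{rA}}\lesssim r^{-1/4}$ and $\nm{\tr(i\xi-A)^{-1}}\lesssim(1+|\xi|)^{-3/4}$ for $r>0$ and $\xi\in\R$. Hence the nonnegative self-adjoint operators
\[
k(r):=\tr e^{rA}\mathcal R,\qquad\Lambda(r):=-k'(r)
\]
on $L^2(\Gamma)$ satisfy
\begin{equation}\label{kbound}
\nm{k(r)}\lesssim r^{-1/2},\qquad\nm{\Lambda(r)}\lesssim r^{-3/2}.
\end{equation}
For $r,t\in(0,T)$, a direct computation gives
\begin{equation}\label{K}
(S^*a_t)(r)=\varrho K(r,t)g,\qquad\dual{a_r,a_t}=\varrho^2\dual{K(r,t)g,g}_\Gamma,\qquad K(r,t):=\frac12\int_{|r-t|}^{2T-r-t}k(s)\dd s .
\end{equation}
By \eqref{kbound}, $K$ is bounded and $1/2$-H\"older. Therefore, for all $\delta>0$,
\begin{equation}\label{abound}
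\nm{a_t}\lesssim\varrho,\qquad\int_\R\nm{a_t-a_{t-\delta}}^2\dd t\lesssim\varrho^2\delta^{1/2}.
\end{equation}

Let $f\in L^2(0,T;L^2(\mathcal O))$ be extended by zero. The function $F(t):=\tr\int_t^\infty e^{(r-t)A}f(r)\dd r$, $t\in\R$, equals $S^*f$ on $(0,T)$ and vanishes for $t\geqslant T$. Its Fourier transform in time satisfies
\begin{equation}\label{mult}
\nm{\widehat F(\xi)}_\Gamma\lesssim(1+|\xi|)^{-3/4}\nm{\widehat f(\xi)}_{\mathcal O}.
\end{equation}
By the Sobolev embedding in time, it follows that
\begin{equation}\label{holder}
\nm F_{L^2(\Gamma;C^{1/4}(\R))}\lesssim\nm F_{H^{3/4}(\R;L^2(\Gamma))}\lesssim\nm f .
\end{equation}

Where $g(x)\neq0$, put $\zeta(x):=g(x)/|g(x)|$ and $\kappa(r,x):=\zeta(x)\cdot(k(r)g)(x)$. For an integer $m\geqslant1$, let $\Gamma_m$ be the set of those $x$ for which
\begin{equation}\label{excited}
|\kappa(r,x)|\leqslant mr^{-1/2}\quad(0<r\leqslant2T),\qquad\kappa(r,x)\geqslant m^{-1}r^{-1/2}\quad(0<r\leqslant1/m).
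\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{kernel}
{\rm(i)} Almost every point of $\{g\neq0\}$ lies in some $\Gamma_m$. Under {\rm(B)}, $\Gamma_m=\Gamma$ for some $m$.

{\rm(ii)} As $r\to0$, $r^{3/2}\Lambda(r)\to(2\sqrt\pi)^{-1}I$ strongly on $L^2(\Gamma)$.
\end{lemma}

To a control $u$ we attach the integrated flux $X(t):=\int_0^tu\dd s+\varrho\,g\cdot\beta(t)$, and we write $X_{t,s}:=X(t)-X(s)$.

\begin{lemma}\label{energy}
For every $u\in\Uad$,
\begin{align*}
\nm{Su+G}^2={}&\frac14\E\int_0^T\!\!\int_0^T\dual{(\Lambda(|t-s|)+\Lambda(2T-t-s))X_{t,s},X_{t,s}}_\Gamma\dd s\dd t\\
&+\frac12\E\int_0^T\dual{(k(t)+k(2T-t))X(t),X(t)}_\Gamma\dd t .
\end{align*}
\end{lemma}

\begin{proof}
Let $\varphi$ be a normalized eigenfunction of $-A$ with eigenvalue $\lambda$, and put $z(t):=\dual{X(t),\tr\varphi}_\Gamma$. The $\varphi$-component of $Su+G$ is $z(t)-\lambda\int_0^te^{-\lambda(t-s)}z(s)\dd s$. Its squared $L^2(0,T)$ norm equals
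\[
\int_0^Tz^2\dd t-\frac12\iint N(t,s)z(t)z(s)\dd s\dd t,\qquad N(t,s):=\lambda e^{-\lambda|t-s|}+\lambda e^{-\lambda(2T-t-s)} .
\]
Since $\int_0^TN(t,s)\dd s=2-e^{-\lambda t}-e^{-\lambda(2T-t)}$, this is
\[
\frac14\iint N(t,s)(z(t)-z(s))^2\dd s\dd t+\frac12\int_0^T\big(e^{-\lambda t}+e^{-\lambda(2T-t)}\big)z^2\dd t .
\]
All terms are nonnegative, so we may sum over an eigenbasis and take expectations.
\end{proof}

\begin{lemma}\label{cancel}
Let $u_*<0<u^*$, $b:=\frac12\min\{-u_*,u^*\}$, $g\in L^\infty(\Gamma;\ell^2)$ and $l\geqslant\varrho^2$. There is a progressive control with $|u|\leqslant b$ such that, for all $s,t\geqslant0$ and a.e.\ $x$,
\[
\E|u(t,x)|^2\lesssim\varrho^2/l,\qquad\E|X_{t,s}(x)|^2\lesssim\varrho^2\min\{|t-s|,l\}.
\]
It satisfies $\nm{Su+G}^2\lesssim\varrho^2l^{1/2}$. The constants depend on $g$ only through a bound for $\nm g_{L^\infty}$.
\end{lemma}

\begin{proof}
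Use the Lipschitz feedback $u=-\mathcal P_{[-b,b]}(X/l)$. Fix $x$ and put $Y:=X/(R\varrho\sqrt l)$. As $\varrho\sqrt l\leqslant l$, It\^o's formula shows that the drift of $\cosh Y$ is at most
\[
\frac1l\Big(-\min\{b/R,|Y|\}\sinh|Y|+\frac{|g(x)|^2}{2R^2}\cosh Y\Big).
\]
For a large constant $R$ this is at most $(C-c\cosh Y)/l$. Hence $\E\cosh Y(t)\leqslant C$, and so $\E|X(t,x)|^2\lesssim\varrho^2l$. This gives the bound for $u$, and the bound for $X_{t,s}$ when $|t-s|\geqslant l$. For $|t-s|\leqslant l$ we have $\E|X_{t,s}(x)|^2\lesssim|t-s|^2\varrho^2/l+\varrho^2|t-s|\lesssim\varrho^2|t-s|$. The last assertion follows from Lemma \ref{energy} and \eqref{kbound}, since $2T-t-s\geqslant|t-s|$ and $\min\{t,l\}\leqslant\sqrt{tl}$.
\end{proof}

\subsection{Saturation of a penalized control}

In this subsection $m$ is fixed, $\Sigma_m:=\Omega\times(0,T)\times\Gamma_m$, and constants may depend on $m$. Put $u_c:=(u_*+u^*)/2$, $u_r:=(u^*-u_*)/2$ and
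\[
\psi(v):=\int_v^{u^*}\arcsin\frac{s-u_c}{u_r}\dd s,\qquad d(v):=\min\{v-u_*,u^*-v\}\qquad(u_*\leqslant v\leqslant u^*).
\]
The function $\psi$ is strongly concave and $\frac12d\leqslant\psi\leqslant\frac\pi2d$. Given $\gamma,\gamma'>0$, let $\tilde\gamma$ equal $\gamma$ on $\Gamma_m$ and $\gamma'$ elsewhere. No constant below depends on $\gamma$ or $\gamma'$.

Let $u=u_\gamma$ minimize $\J_0(u)-\int_\Sigma\tilde\gamma\psi(u)$ over $\Uad$. The first-order optimality condition is
\begin{equation}\label{opt}
u=\Psi(p/\tilde\gamma),\qquad p:=\mathcal E_{\mathbb F}S^*(Su+G-y_d),\qquad\Psi(r):=u_c-u_r\sin\mathcal P_{[-\pi/2,\pi/2]}(r).
\end{equation}
The penalty was chosen so that $\Psi\in C^1(\R)$. Define the bounded progressive weight
\[
\mu:=-\tilde\gamma^{-1}\Psi'(p/\tilde\gamma)=\tilde\gamma^{-1}\sqrt{(u^*-u)(u-u_*)} .
\]
Then
\begin{equation}\label{mu}
0\leqslant\mu\leqslant u_r/\gamma\quad\text{and}\quad\psi(u)\leqslant\tfrac\pi2\gamma\mu\qquad\text{on }\Sigma_m .
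\end{equation}
Our aim is to bound $\int_{\Sigma_m}\mu$.

\begin{lemma}\label{response}
There is $v\in L^2(0,T;\ell^2(\mathbb U))$ such that
\begin{equation}\label{lin}
v_t=-1_{(t,T)}\,\mu\,\mathcal E_{\mathbb F}S^*(Sv_t+a_t)\quad\text{for a.e.\ }t,\qquad\int_0^T\nm{\E v_t}^2\dd t\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta'$ be a copy of $\beta$ on a second probability space $\Omega'$, and let $G'$ be the corresponding copy of $G$. On $\Omega\times\Omega'$ let $\widetilde{\mathbb F}$ be generated by $\mathbb G,\beta,\beta'$. Put
\[
\beta^\vartheta:=\beta\cos\vartheta+\beta'\sin\vartheta,\qquad\beta^{\vartheta,\perp}:=\beta'\cos\vartheta-\beta\sin\vartheta,\qquad G^\vartheta:=G\cos\vartheta+G'\sin\vartheta .
\]
Let $u^\vartheta$ minimize the penalized functional with $G^\vartheta$ in place of $G$, over the $\widetilde{\mathbb F}$-progressive controls with values in $[u_*,u^*]$. Let $p^\vartheta$ be defined as in \eqref{opt}.

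The three objects $\mathbb G,\beta^\vartheta,\beta^{\vartheta,\perp}$ are independent and generate $\widetilde{\mathbb F}$. Integrating out $\beta^{\vartheta,\perp}$ preserves admissibility and fixes $G^\vartheta$ and $y_d$. By Jensen's inequality it does not increase the functional. By uniqueness, $u^\vartheta$ is thus a function of $\mathbb G$ and $\beta^\vartheta$ alone. In particular $u^0=u$ and $p^0=p$.

Strong convexity shows that $(u^\vartheta-u)/\vartheta$ is bounded in $L^2$ as $\vartheta\to0$. Along a sequence it has a weak limit $\dot u$. We have $u^\vartheta-u=-\mu^\vartheta(p^\vartheta-p)$, where
\[
\mu^\vartheta:=-\tilde\gamma^{-1}\int_0^1\Psi'\big((p+s(p^\vartheta-p))/\tilde\gamma\big)\dd s
\]
is uniformly bounded and tends to $\mu$ in measure. Hence
\begin{equation}\label{udot}
\dot u=-\mu\,\mathcal E_{\widetilde{\mathbb F}}S^*(S\dot u+G').
\end{equation}

For $f\in L^2(\Omega';\mathbb U)$, let $\mathcal Cf\in L^2(0,T;\ell^2(\mathbb U))$ be its first Wiener chaos kernel in $\beta'$. It is defined by
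\[
\int_0^T\phi(t)(\mathcal Cf)_t^n\dd t=\E'\Big[f\int_0^T\phi\dd\beta_n'\Big],\qquad\phi\in L^2(0,T).
\]
The map $\mathcal C$ commutes with bounded operators on $\mathbb U$, and $(\mathcal CS^*G')_t=S^*a_t$. Moreover,
\[
(\mathcal C\mathcal E_{\widetilde{\mathbb F}}f)_t=1_{(t,T)}\mathcal E_{\mathbb F}(\mathcal Cf)_t .
\]
For the product of an element of $L^2(\Omega')$ and an element of $\mathbb U$, this holds because conditioning on $\beta'|_{[0,r]}$ restricts the kernel to $t<r$. The general case follows by density. Applying $\mathcal C$ to \eqref{udot} gives the equation in \eqref{lin} for $v:=\mathcal C\dot u$.

Finally, let $\widetilde\E$ be the expectation on $\Omega\times\Omega'$. Independence gives $\widetilde\E[u^\vartheta\int\phi\dd\beta_n^{\vartheta,\perp}]=0$ and $\widetilde\E[u\int\phi\dd\beta_n']=0$, so that
\[
\cos\vartheta\;\widetilde\E\Big[(u^\vartheta-u)\int\phi\dd\beta_n'\Big]=\sin\vartheta\;\widetilde\E\Big[u^\vartheta\int\phi\dd\beta_n\Big].
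\]
Dividing by $\vartheta$ and passing to the limit, we get $\int\phi(t)\E v_t^n\dd t=\E[u\int\phi\dd\beta_n]$. Bessel's inequality now yields $\int\nm{\E v_t}^2\dd t\leqslant\nm u^2\lesssim1$.
\end{proof}

In $\ell^2(\mathbb Y\times\mathbb U)$, identify $a_t$ with $(a_t,0)$ and consider the closed subspaces
\[
\mathcal Z_t:=\big\{(S(\sqrt\mu\,\phi),\phi)\ \big|\ \phi\in\ell^2(\mathbb U)\text{ is progressive and vanishes on }(0,t)\big\}.
\]
They decrease as $t$ increases. Put $\phi_t:=1_{(t,T)}\sqrt\mu\,\mathcal E_{\mathbb F}S^*(Sv_t+a_t)$ and $b_t:=(-Sv_t,\phi_t)$. By \eqref{lin}, $v_t=-\sqrt\mu\,\phi_t$, so $b_t\in\mathcal Z_t$. For every $\phi$ as in the definition of $\mathcal Z_t$,
\[
\dual{a_t-b_t,(S(\sqrt\mu\,\phi),\phi)}=\dual{a_t+Sv_t,S(\sqrt\mu\,\phi)}-\dual{\phi_t,\phi}=0 .
\]
Thus \emph{$b_t$ is the orthogonal projection of $a_t$ onto $\mathcal Z_t$}, for a.e.\ $t\in(0,T)$. Set $b_t:=0$ for $t\notin(0,T)$ and
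\[
B(\delta):=\int_\R\nm{b_t-b_{t-\delta}}^2\dd t .
\]

\begin{lemma}\label{incr}
For $0<\delta\leqslant\varrho^2$ we have $B(\delta)\lesssim\varrho\delta\,(1+\log(\varrho^2/\delta))$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be arbitrary for the moment, and put $w_t:=a_t-a_{t-\delta}$. Since the spaces $\mathcal Z_t$ decrease, $\dual{b_t,b_t-b_{t-\delta}}=\dual{b_t,w_t}$ for a.e.\ $t\in\R$. Hence $B(\delta)=2\int\dual{b_t,w_t}\dd t$, and
\begin{equation}\label{double}
2B(\delta)-B(2\delta)=2\int_\R\dual{b_t,w_t-w_{t-\delta}}\dd t=2\int_\R\dual{b_t-b_{t+\delta},w_t}\dd t .
\end{equation}

By \eqref{abound}, the last expression is at most $\frac12B(\delta)+C\varrho^2\delta^{1/2}$. So $B(\delta)\leqslant\frac23B(2\delta)+C\varrho^2\delta^{1/2}$. As $B$ is bounded and $\frac23\sqrt2<1$, iteration gives
\begin{equation}\label{coarse}
B(\delta)\lesssim\varrho^2\delta^{1/2}.
\end{equation}

Next we estimate the middle expression in \eqref{double}. The times $t<2\delta$ contribute at most $C\varrho^2\delta$. For $2\delta<t<T$, the function $w_t-w_{t-\delta}$ is deterministic, so
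\[
\dual{b_t,w_t-w_{t-\delta}}=-\dual{\E v_t,\,1_{(t,T)}S^*(a_t-2a_{t-\delta}+a_{t-2\delta})}.
\]
For $0<s\leqslant t<r$, \eqref{kbound} and \eqref{K} give $\nm{\partial_s^2K(r,s)}\lesssim(r-t)^{-3/2}$. Together with the H\"older continuity of $K$, this yields
\[
\nm{S^*(a_t-2a_{t-\delta}+a_{t-2\delta})(r)}_\Gamma\lesssim\varrho\min\{\delta^{1/2},\delta^2(r-t)^{-3/2}\}.
\]
The $L^2(t,T)$ norm of the right side is at most $C\varrho\delta$. By Lemma \ref{response} and $\varrho\leqslant1$, we conclude that
\[
\frac{B(\delta)}\delta\leqslant\frac{B(2\delta)}{2\delta}+C\varrho .
\]
Iterate this until the scale lies in $(\varrho^2/2,\varrho^2]$, and apply \eqref{coarse} at that scale.
\end{proof}

We now turn this bound into information on $\mu$. Extend $\mu$ by zero outside $(0,T)$ and suppress the arguments $(\omega,x)\in\Omega\times\Gamma_m$. Write $\mu[s,t]:=\int_s^t\mu\dd r$ if $s<t$, and $\mu[s,t]:=0$ otherwise. For a parameter $0<\epsilon\leqslant1$, define
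\[
\alpha_\delta(t):=\min\{\epsilon\delta^{-1/2},\mu[t,t+\delta]\},\qquad\Phi(\delta):=\E\int_{\Gamma_m}\int_\R\alpha_\delta(t)\dd t\dd x .
\]
Put $M:=225m^4$ and $\delta_*:=\min\{1/(2m),T/(M+2)\}$.

\begin{lemma}\label{scale}
For $0<\delta\leqslant\delta_*$, with a constant independent of $\epsilon$,
\[
\Phi(\delta)\lesssim1+\frac{B(\delta)}{\varrho^2\delta}+\epsilon\sum_{j\geqslant0,\ 2^j\delta\leqslant T}\Phi(2^j\delta).
\]
\end{lemma}

\begin{proof}
{\it Step 1.} Fix $t\in(\delta,T-M\delta)$ and write $\alpha=\alpha_\delta(t)$. We use a test control that injects the amount $\alpha$ just after time $t$ and withdraws it after time $t+M\delta$. For $x\in\Gamma_m$ let
\[
\chi(r):=\begin{cases}
1&\text{if }t<r<t+\delta\text{ and }\mu[t,r]<\epsilon\delta^{-1/2},\\
-1&\text{if }t+M\delta<r<T\text{ and }\mu[t+M\delta,r]<\alpha,\\
0&\text{otherwise},
\end{cases}
\]
and let $\chi:=0$ off $\Gamma_m$. This process is progressive, so $Z:=(S(\mu\chi\zeta),\sqrt\mu\,\chi\zeta)$ belongs to $\mathcal Z_t$. The set $\{\chi=-1\}$ is an interval $(t+M\delta,t+L_t)$, where $L_t:=M\delta$ if it is empty. The integral of $\mu$ over $\{\chi=1\}$ is $\alpha$. Its integral over $\{\chi=-1\}$ is at most $\alpha$, with equality unless $t+L_t=T$.

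Let $F$ be as in \eqref{holder}, now $\ell^2$-valued. Since either $\int\mu\chi\dd r=0$ or $F(t+L_t,x)=0$, we have
\[
\Big|\int\mu\chi\,\zeta\cdot F\dd r\Big|=\Big|\int\mu\chi\,\zeta\cdot\big(F(r)-F(t+L_t)\big)\dd r\Big|\leqslant2\alpha L_t^{1/4}\nm{F(\cdot,x)}_{C^{1/4}} .
\]
By \eqref{holder} and duality for each fixed $\omega$, it follows that
\begin{equation}\label{Znorm}
\nm Z^2\leqslant\E\int_{\Gamma_m}\big(C\alpha^2L_t^{1/2}+2\alpha\big)\dd x .
\end{equation}

With $w_t=a_t-a_{t-\delta}$ and $t<r<T$, formula \eqref{K} gives
\[
\zeta\cdot(S^*w_t)(r)=\frac\varrho2\Big(\int_{r-t}^{r-t+\delta}\kappa\dd s-\int_{2T-r-t}^{2T-r-t+\delta}\kappa\dd s\Big).
\]
By \eqref{excited}, the second integral has modulus at most $m\sqrt{\delta/M}=\sqrt\delta/(15m)$. The first obeys the same bound if $r>t+M\delta$, and it is at least $\sqrt{\delta/2}/m$ if $r<t+\delta$. Since $1/\sqrt2-3/15>1/2$, we get
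\begin{equation}\label{Zpair}
\dual{w_t,Z}\geqslant\frac{\varrho\sqrt\delta}{4m}\,\E\int_{\Gamma_m}\alpha\dd x .
\end{equation}

For a.e.\ $t$ we have $\dual{w_t,Z}=\dual{b_t-b_{t-\delta},Z}$, because $Z\in\mathcal Z_t\subset\mathcal Z_{t-\delta}$. Hence $2s\dual{w_t,Z}-s^2\nm Z^2\leqslant\nm{b_t-b_{t-\delta}}^2$ for every $s$. Take $s=\varrho\sqrt\delta/(8m)$, insert \eqref{Znorm} and \eqref{Zpair}, and integrate in $t$. The times outside $(\delta,T-M\delta)$ contribute at most $C\delta^{1/2}$ to $\Phi(\delta)$. Therefore
\begin{equation}\label{step1}
\Phi(\delta)\lesssim1+\frac{B(\delta)}{\varrho^2\delta}+\E\int_{\Gamma_m}\int_\delta^{T-M\delta}\alpha_\delta(t)^2L_t^{1/2}\dd t\dd x .
\end{equation}

{\it Step 2.} We bound the last term for fixed $(\omega,x)$. Let $l$ run over the numbers $2^j\delta\leqslant T$ with $j\geqslant2$, and put $E_l:=\{t\in(\delta,T-M\delta)\mid L_t>l\}$. Then
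\[
L_t^{1/2}\leqslant2\delta^{1/2}+2\sum_ll^{1/2}1_{E_l}(t),\qquad\delta^{1/2}\alpha_\delta^2\leqslant\epsilon\alpha_\delta .
\]
It therefore suffices to show that
\begin{equation}\label{gap}
l^{1/2}\int_{E_l}\alpha_\delta^2\dd t\leqslant4(M+1)\epsilon\int_\R\alpha_l\dd t .
\end{equation}

Partition $\R$ into intervals $D=[s,s+l/4)$. On $D$ we have $\alpha_\delta\leqslant\bar\alpha:=\min\{\epsilon\delta^{-1/2},\mu[s,s+l/2]\}$. If $t'\in E_l\cap D$, then $\mu[t'+M\delta,t'+l]\leqslant\alpha_\delta(t')\leqslant\bar\alpha$. Splitting the integral at $t'+M\delta$ gives
\[
\int_{t'}^{s+l/4}\alpha_\delta\dd t\leqslant M\delta\bar\alpha+\delta\,\mu[t'+M\delta,s+l/2]\leqslant(M+1)\delta\bar\alpha .
\]
Letting $t'$ tend to $\inf(E_l\cap D)$, we obtain $\int_{E_l\cap D}\alpha_\delta^2\dd t\leqslant(M+1)\delta\bar\alpha^2$. Now $\bar\alpha\leqslant\epsilon\delta^{-1/2}$, and also $\bar\alpha\leqslant(l/\delta)^{1/2}\alpha_l(t)$ for all $t\in(s-l/4,s)$. Consequently,
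\[
l^{1/2}\int_{E_l\cap D}\alpha_\delta^2\dd t\leqslant4(M+1)\epsilon\int_{s-l/4}^s\alpha_l\dd t .
\]
Summing over $D$ proves \eqref{gap}.
\end{proof}

\begin{lemma}\label{sat}
For $q>4$ we have $\int_{\Sigma_m}\psi(u_\gamma)\lesssim(\gamma/\varrho^3)^{1/(q-1)}$.
\end{lemma}

\begin{proof}
Put $\delta_j:=2^j\gamma^{2/3}$, and let $N$ be the number of $j\geqslant0$ with $\delta_j\leqslant\delta_*\varrho^2$. If $N=0$, then $\gamma/\varrho^3\geqslant\delta_*^{3/2}$ and there is nothing to prove.

Let $N\geqslant1$. For $l\leqslant T$ we have the trivial bound $\Phi(l)\lesssim l^{-1/2}$. So the sum of $\Phi(\delta_j)$ over $j\geqslant N$ with $\delta_j\leqslant T$ is at most $C/\varrho$. For $\Phi^*:=\max_{j<N}\Phi(\delta_j)<\infty$, Lemmas \ref{incr} and \ref{scale} then give
\[
\Phi^*\leqslant C_1N/\varrho+C_1\epsilon N\Phi^*,
\]
where $C_1\geqslant1$ does not depend on $\epsilon$. The choice $\epsilon:=1/(2C_1N)$ yields $\Phi(\delta_0)\lesssim N/\varrho$.

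By \eqref{mu}, $\mu[t,t+\delta_0]\leqslant u_r\delta_0^{-1/2}$. Thus $\alpha_{\delta_0}(t)\gtrsim\epsilon\mu[t,t+\delta_0]$, and $\Phi(\delta_0)\gtrsim\epsilon\delta_0\int_{\Sigma_m}\mu$. Hence
\[
\int_{\Sigma_m}\psi(u_\gamma)\lesssim\gamma\int_{\Sigma_m}\mu\lesssim N^2(\gamma/\varrho^3)^{1/3}.
\]
Here $\gamma\leqslant\varrho^3$ and $N\lesssim1+\log(\varrho^3/\gamma)$. As $1/(q-1)<1/3$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Fix $m$ and $\gamma'$, and put $\Theta(v):=\int_{\Sigma_m}\psi(v)$. Let $j(\gamma)$ be the minimum of the penalized functional; it is continuous on $[0,\infty)$. Using $u_\gamma$ as a competitor gives $j(\gamma/2)\leqslant j(\gamma)+\frac\gamma2\Theta(u_\gamma)$. Summing this over $\gamma,\gamma/2,\gamma/4,\dots$ and applying Lemma \ref{sat}, we obtain
\[
j(0)\leqslant j(\gamma)+C\gamma(\gamma/\varrho^3)^{1/(q-1)} .
\]
For $v\in\Uad$ we have $j(\gamma)\leqslant\J_0(v)-\gamma\Theta(v)$, while $j(0)\geqslant\J_0(\bar u_0)-C\gamma'$. Letting $\gamma'\to0$ yields
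\begin{equation}\label{slack}
\Theta(v)\leqslant\gamma^{-1}\big(\J_0(v)-\J_0(\bar u_0)\big)+C(\gamma/\varrho^3)^{1/(q-1)}\qquad\text{for all }\gamma>0 .
\end{equation}
Taking $v=\bar u_0$ and $\gamma\to0$ shows that $\bar u_0\in\{u_*,u^*\}$ a.e.\ on $\Sigma_m$. By Lemma \ref{kernel}(i), this proves the first assertion.

Now assume (B), so that $\Sigma_m=\Sigma$ for some $m$. If $\Theta(v)>0$, choose $\gamma$ so that the last term in \eqref{slack} equals $\Theta(v)/2$. This gives $\J_0(v)-\J_0(\bar u_0)\gtrsim\varrho^3\Theta(v)^q$. For $v=(u+\bar u_0)/2$ we have $d(v)=|u-\bar u_0|/2$, since $\bar u_0$ is bang-bang. The convexity of $\J_0$ then gives \eqref{growth}.

Let $u\in\Uad$, $E:=\varrho^{-3}(\J_\nu(u)-\J_\nu(\bar u_\nu))$ and $\theta:=\nu/\varrho^3$. From $\J_\nu(\bar u_\nu)\leqslant\J_\nu(\bar u_0)$ and \eqref{growth} we get $\nm{u-\bar u_0}_1^q\lesssim E+\theta\nm{u-\bar u_0}_1$. Hence
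\[
\nm{u-\bar u_0}_1\lesssim E^{1/q}+\theta^{1/(q-1)} .
\]
The case $u=\bar u_\nu$ is \eqref{tikh}. If $\theta\leqslant E^{1-1/q}$, the triangle inequality gives $\nm{u-\bar u_\nu}^2\lesssim\nm{u-\bar u_\nu}_1\lesssim E^{1/q}$. Otherwise, strong convexity gives $\nm{u-\bar u_\nu}^2\leqslant2E/\theta\leqslant2E^{1/q}$. This proves \eqref{growthnu}.\qed

\subsection{Proof of Theorem \ref{thm2}}

We use the following observation several times. Suppose that a cost is a convex function of the control on a time interval, and otherwise depends only on the increments of a Brownian motion on that interval. Then enlarging the filtration does not lower its minimum, provided the process remains a Brownian motion. Indeed, conditioning a control on those increments makes it adapted to them, and Jensen's inequality applies.

{\it Step 1: the function $e$.} Discard the off-diagonal blocks of the double integral in \eqref{cell}. By the observation, $V(L+L',\theta)\geqslant V(L,\theta)+V(L',\theta)$. Hence $V(L,\theta)/L\to e(\theta)$ as $L\to\infty$. Lemma \ref{cancel} with $\varrho=|g|=1$ and $l=(1+\theta)^{2/3}$ gives $e(\theta)\lesssim(1+\theta)^{1/3}$.

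For the lower bound, put $n_u:=\E\int_0^Lu^2\dd t$. Then $\E|X_{t,s}|^2\geqslant(\frac12-n_u)|t-s|$, so the cost in \eqref{cell} is at least
\[
\frac{L^{3/2}}{6\sqrt\pi}\Big(\frac12-n_u\Big)+\frac\theta2n_u .
\]
A small $L$ gives $e(0)>0$, and $L^{3/2}=3\sqrt\pi\,\theta$ gives $e(\theta)\gtrsim\theta^{1/3}$. Since $e$ is nondecreasing, $e(\theta)\asymp(1+\theta)^{1/3}$.

The function $V(L,\cdot)$ is concave, and $n_u/2$ is a supergradient at $\theta$ if $u$ is a minimizer. Let $u,u'$ be the minimizers for $\theta,\theta'>0$. Adding the two strong convexity inequalities gives
\[
\nm{u-u'}_{L^2}\leqslant\frac{|\theta-\theta'|}{\theta+\theta'}\nm{u+u'}_{L^2}.
\]
So the derivatives of $V(L,\cdot)/L$ are bounded and locally Lipschitz on $(0,\infty)$, uniformly in $L$. Therefore $e$ is concave and belongs to $C^1(0,\infty)$. Also, $0\leqslant e'(\theta)\leqslant e(\theta)/\theta\to0$ as $\theta\to\infty$.

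{\it Step 2: reduction and rescaling.} In Steps 2--4, $\theta$ is fixed and constants may depend on it. The quantity $\varrho^{-3}\min\J_{\theta\varrho^3}$ is a nonnegative convex function of $g\in L^\infty(\Gamma;\ell^2)$. By Lemma \ref{cancel} with $l=\varrho^2$, it is bounded on balls uniformly in $\varrho$. It is therefore Lipschitz on balls, uniformly in $\varrho$. By uniform approximation, it suffices to prove \eqref{limit} when $g$ takes finitely many values, all nonzero. Let $H_g\subset L^2(\Gamma)$ be the finite-dimensional space of functions that are constant on each level set of $g$.

Replace $u(t)$, $X(t)$ and $\beta(t)$ by $u(\varrho^2t)$, $\varrho^{-2}X(\varrho^2t)$ and $\varrho^{-1}\beta(\varrho^2t)$. Then $X(t)=\int_0^tu\dd s+g\cdot\beta(t)$, and the horizon is $L_\varrho:=T/\varrho^2$. Put $\Lambda_\varrho(r):=\varrho^3\Lambda(\varrho^2r)$ and $\Lambda_0(r):=(2\sqrt\pi)^{-1}r^{-3/2}I$. By \eqref{kbound} and Lemma \ref{kernel}(ii), $\nm{\Lambda_\varrho(r)}\lesssim r^{-3/2}$ and $\Lambda_\varrho(r)\to\Lambda_0(r)$ strongly. For an interval $D$ and $0\leqslant\varrho\leqslant1$, define
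\[
\mathcal Q_\varrho(u;D):=\E\Big[\frac18\iint_{D^2}\dual{\Lambda_\varrho(|t-s|)X_{t,s},X_{t,s}}_\Gamma\dd s\dd t+\frac\theta2\int_D\nm u_\Gamma^2\dd t\Big],\qquad W_\varrho(L):=\min_u\mathcal Q_\varrho(u;(0,L)).
\]
Let $\sigma(t,s):=\E\nm{X_{t,s}}_\Gamma^2$. With $L=L_\varrho$, Lemma \ref{energy} gives
\begin{equation}\label{ends}
0\leqslant\varrho^{-5}\J_\nu(u)-\mathcal Q_\varrho(u;(0,L))\lesssim\int_0^L\!\!\int_0^L\frac{\sigma(t,s)}{(2L-t-s)^{3/2}}\dd s\dd t+\int_0^L\frac{\sigma(t,0)}{t^{1/2}}\dd t .
\end{equation}
The functional $\mathcal Q_0$ decouples in $x$. By the observation and Brownian scaling, it has a minimizer with values in $H_g$, and
\[
W_0(L)=\int_\Gamma|g|^5\,V\big(L/|g|^2,\theta/|g|^3\big)\dd x .
\]
Thus $W_0(L)\leqslant L\bar e$ and $W_0(L)/L\to\bar e:=\int_\Gamma|g|^3e(\theta/|g|^3)\dd x$.

{\it Step 3: lower bound.} Fix $R>0$ and cut $(0,L_\varrho)$ into blocks of length $R$. By \eqref{ends} and the observation,
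\[
\varrho^{-3}\min\J_\nu\geqslant\varrho^2\lfloor L_\varrho/R\rfloor W_\varrho(R).
\]
Realize minimizers $u^\varrho$ for $W_\varrho(R)$ on one Wiener space. Every sequence $\varrho\to0$ has a subsequence along which they converge weakly to an admissible $u$. Then $X^\varrho_{t,s}\rightharpoonup X_{t,s}$ in $L^2(\Omega\times\Gamma)$ for all $t,s$. Since $\Lambda_\varrho\geqslant0$,
\[
\E\dual{\Lambda_\varrho X^\varrho_{t,s},X^\varrho_{t,s}}_\Gamma\geqslant\E\dual{\Lambda_\varrho X_{t,s},2X^\varrho_{t,s}-X_{t,s}}_\Gamma\to\E\dual{\Lambda_0X_{t,s},X_{t,s}}_\Gamma ,
\]
where the operators are evaluated at $|t-s|>0$. Fatou's lemma and the weak lower semicontinuity of the norm give $\liminf W_\varrho(R)\geqslant W_0(R)$. Letting $R\to\infty$, we obtain $\liminf\varrho^{-3}\min\J_\nu\geqslant T\bar e$.

{\it Step 4: upper bound.} Fix $R\geqslant1$ and put $\epsilon_R:=\bar e-W_0(R)/R$ and $L:=L_\varrho$. Let $u$ be an $H_g$-valued minimizer of $\mathcal Q_0(\cdot\,;(0,2L))$. An interval of length $L'$ contains $\lfloor L'/R\rfloor$ disjoint blocks of length $R$. These blocks contribute at least $L'(\bar e-\epsilon_R)-R\bar e$ to $\mathcal Q_0$, while the total is at most $2L\bar e$. Applying this to $(0,2L)$, and then to the two components of the complement of $(t',t'+L)$, we get
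\begin{align}
\iint_{(0,2L)^2\cap\{|t-s|>R\}}\frac{\sigma(t,s)}{|t-s|^{3/2}}\dd s\dd t&\leqslant CL\epsilon_R+C_R,\label{long}\\
\mathcal Q_0(u;(t',t'+L))&\leqslant L\bar e+L\epsilon_R+C_R\qquad(0<t'<L).\label{window}
\end{align}
Here and below, $C$ is independent of $R$. For $|t-s|\leqslant R$, the boundedness of $u$ gives $\sigma(t,s)\leqslant C_R|t-s|$.

Since $t^{-1/2}/L\leqslant t^{-3/2}$ for $t\leqslant L$, averaging over $t'$ and using \eqref{long} produces a $t'\in(0,L)$ with
\[
\int_0^L\sigma(t'+t,t')\,t^{-1/2}\dd t\leqslant CL\epsilon_R+C_R .
\]
We use $u$ on $D:=(t',t'+L)$, shifted to $(0,L)$, as a competitor for $\J_\nu$. The observation allows this. The last term in \eqref{ends} has just been estimated. The double integral in \eqref{ends} is also at most $CL\epsilon_R+C_R$. Indeed, the region $|t-s|\leqslant R$ contributes at most $C_R$, and elsewhere we use $2L-t-s\geqslant|t-s|$ and \eqref{long}. Finally, $X_{t,s}$ takes values in $H_g$, so
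\[
\mathcal Q_\varrho(u;D)-\mathcal Q_0(u;D)\leqslant CL\epsilon_R+C_R+C_RL\int_0^Rr\,\big\lVert(\Lambda_\varrho(r)-\Lambda_0(r))|_{H_g}\big\rVert\dd r .
\]
The last integral tends to zero by dominated convergence, because $H_g$ is finite-dimensional. With \eqref{window}, we obtain $\limsup\varrho^{-3}\min\J_\nu\leqslant T(\bar e+C\epsilon_R)$. Letting $R\to\infty$ proves \eqref{limit}.

{\it Step 5: the controls.} The function $\theta\mapsto\varrho^{-3}\min\J_{\theta\varrho^3}$ is concave, with supergradient $\frac12\nm{\bar u_{\theta\varrho^3}}^2$. Its pointwise limit \eqref{limit} is differentiable for $\theta>0$. Hence the supergradients converge to the derivative of the limit, which is \eqref{limitu}.

It remains to find $e'(0+)$, and for this we take $g=(1,0,0,\dots)$. We have $\nm{S\E\bar u_0}^2\leqslant2\J_0(\bar u_0)\to0$ as $\varrho\to0$. Since $S$ is injective, $\E\bar u_0\rightharpoonup0$. By Theorem \ref{thm1}, $\bar u_0^2=(u_*+u^*)\bar u_0-u_*u^*$, and so $\nm{\bar u_0}^2\to T|\Gamma||u_*u^*|$. Now \eqref{tikh} and \eqref{limitu} give $\big|2e'(\theta)-|u_*u^*|\big|\lesssim\theta^{1/(q-1)}$.\qed

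\subsection{Proof of Theorem \ref{thm3}}

The first estimate below is in \cite[Section 4.3]{ZL}, up to an arbitrarily small loss in the exponents. We remove the loss by a standard energy argument (cf.\ \cite{MV}).

\begin{lemma}\label{fem}
We have $\nm{S-S_{h,\tau}}\lesssim\eta$ and $\nm{S^*(G-G_{h,\tau})}\lesssim\eta$.
\end{lemma}

\begin{proof}
For $f\in L^2(0,T;L^2(\mathcal O))$, let $-z'=Az+f$ with $z(T)=0$. Then $\nm{z'}+\nm{Az}\lesssim\nm f$. Define $Z_J=0$ and
\[
Z_j-Z_{j+1}=\tau A_hZ_j+\int_{I_j}Q_hf\dd t .
\]
Let $Z$ and $Z^+$ equal $Z_j$ and $Z_{j+1}$, respectively, on $I_j$. Then $S^*f=\tr z$ and $S_{h,\tau}^*f=\tr Z^+$. Testing with $-A_hZ_j$ gives $\nm{A_hZ}\leqslant\nm f$, and the recursion then gives $\nm{Z-Z^+}\leqslant2\tau\nm f$.

Let $R_h=A_h^{-1}Q_hA$ be the Ritz projection. Since $\mathcal O$ is convex, $\nm{z-R_hz}+h\nm{z-R_hz}_{L^2(H^1)}\lesssim h^2\nm f$. The sequence $A_h^{-1}(Z_j-Q_hz(t_j))$ satisfies the same recursion, with source $Q_hz(t_j)-R_hz$ on $I_j$. The stability bound therefore gives
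\[
\nm{Z^+-R_hz}\lesssim(\tau+h^2)\nm f,\qquad\nm{A_h(Z^+-R_hz)}\lesssim\nm f .
\]
As $\nm\phi_{H^1}^2\leqslant\nm\phi_{\mathcal O}\nm{A_h\phi}_{\mathcal O}$ on $\mathcal V_h$, the error $z-Z^+$ is of order $\tau+h^2$ in $L^2(L^2)$ and of order $(\tau+h^2)^{1/2}$ in $L^2(H^1)$. The trace inequality yields the first estimate.

Let $\mathcal K(r,t)$ be the kernel in time of $S-S_{h,\tau}$. Then $f:=G-G_{h,\tau}$ equals $\varrho\sum_n\int\mathcal K(\cdot,t)g_n\dd\beta_n(t)$. Because the time grid is uniform, $\mathcal K(r,t)=\mathcal K(T-t,T-r)$ a.e. This symmetry and the It\^o isometry give, for every $\xi\in\R$,
\[
\E\nm{\widehat f(\xi)}_{\mathcal O}^2=\varrho^2\sum_n\int_0^T\Big\lVert\int_0^Te^{-i\xi r}\mathcal K(r,t)g_n\dd r\Big\rVert_{\mathcal O}^2\dd t=\varrho^2\sum_n\nm{(S-S_{h,\tau})(e^{i\xi\cdot}g_n)}^2\lesssim\eta^2 .
\]
The second estimate follows from \eqref{mult}, since $(1+|\xi|)^{-3/2}$ is integrable.
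\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}.} {\it Step 1: upper bound.} By \cite[Section 4.2]{ZL}, $\nm{G-G_{h,\tau}}\leqslant C_\epsilon(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$ for small $\epsilon>0$. In particular $\nm{G_{h,\tau}}\lesssim1$. Up to a term independent of $U\in\Uad$, the difference $\J_\nu^{h,\tau}(U)-\J_\nu(U)$ equals
\[
\tfrac12\big(\nm{S_{h,\tau}U}^2-\nm{SU}^2\big)+\dual{(S_{h,\tau}-S)U,G_{h,\tau}-y_d}+\dual{U,S^*(G_{h,\tau}-G)} .
\]
This is $O(\eta)$ by Lemma \ref{fem}. Hence $\J_\nu(\bar U_\nu)\leqslant\J_\nu(U)+C\eta$ for every discrete admissible $U$.

Choose $U:=\mathcal P_{[u_*,u^*]}(0)$ on $I_0$, and $U:=\tau^{-1}\int_{I_{j-1}}\bar u_\nu\dd t$ on $I_j$ for $j\geqslant1$. This control is admissible. Moreover $\nm U\leqslant\nm{\bar u_\nu}$, by Jensen's inequality and because $|\mathcal P_{[u_*,u^*]}(0)|\leqslant|\bar u_\nu|$ on $I_{J-1}$. For $f$ and $F$ as in \eqref{holder}, we have pathwise
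\[
\int_0^T\dual{U-\bar u_\nu,F}_\Gamma\dd t=\int_{I_0}\dual{U,F}_\Gamma\dd t+\sum_{j=0}^{J-1}\int_{I_j}\Big\langle\bar u_\nu(t),\frac1\tau\int_{I_{j+1}}F\dd s-F(t)\Big\rangle_\Gamma\dd t ,
\]
since $F=0$ on $I_J=[T,T+\tau)$. By \eqref{holder}, the right side is $O(\tau^{3/4}\nm f)$. So $\nm{S(U-\bar u_\nu)}\lesssim\tau^{3/4}$, and therefore $\J_\nu(\bar U_\nu)-\J_\nu(\bar u_\nu)\lesssim\eta$. Now \eqref{growthnu} gives \eqref{conv}.

{\it Step 2: a target that the scheme does not see.} Assume $\eta\leqslant1$. Choose coordinates $(x',x_d)$ such that one face of $\mathcal O$ lies in $\{x_d=0\}$, with the origin in its relative interior, and $\mathcal O\subset\{x_d>0\}$. Let $\varphi\neq0$ be smooth, supported in the unit ball of $\R^{d-1}$, bounded by $1$ and orthogonal to affine functions. Let $\varpi\in C_c^\infty([0,1))$ equal $1$ near $0$. For a small constant $r_0$, define
\[
P(t,x):=\begin{cases}
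\sin(2\pi t/\tau)\,\varphi\big(\frac{x'}{r_0}\big)\,\varpi\big(\frac{x_d}{r_0\sqrt\tau}\big)&\text{if }\tau\geqslant h^2,\\[4pt]
(1-t/T)\sum_i\varphi\big(\frac{x'-x_i'}{r_0h}\big)\,\varpi\big(\frac{x_d}{r_0h}\big)&\text{if }\tau<h^2,
\end{cases}
\]
where the $x_i'$ are the barycenters of the mesh facets in that face. We take $r_0$ so small that the support of $P$ meets no other face and, in the second case, each summand is supported in one element.

Then $P(t)$ lies in the domain of $A$, $P(T)=0$, and $\nm{P'+AP}\lesssim\eta^{-1}$. So $f:=-c_1\eta(P'+AP)$ has $\nm f\leqslant1$ for a suitable constant $c_1>0$. With $\chi:=\tr P$ we have
\[
S^*f=c_1\eta\chi,\qquad|\chi|\leqslant1,\qquad\nm\chi\asymp1 .
\]
Both $f$ and $\mathcal R\chi$ annihilate all $\mathcal V_h$-valued functions that are constant on each $I_j$. In the first case this is because their time averages on $I_j$ vanish. In the second it is because $\varphi$ and its Laplacian are orthogonal to affine functions. Consequently the targets $f$ and $-f$ give the same discrete functional. Also $S_{h,\tau}\chi=0$, so that $\nm{S\chi}\lesssim\eta$ by Lemma \ref{fem}.

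{\it Step 3: lower bound.} Let $u^\pm$ be the optimal controls for the targets $\pm f$. Since $\E G=0$, they minimize
\[
\tfrac12\nm{Su+G}^2+\tfrac\nu2\nm u^2\mp c_1\eta\dual{\chi,u}.
\]
Let $u^1$ be the control of Lemma \ref{cancel} with $l=\varrho^2$. Comparing $u^\pm$ with the admissible controls $u^1\pm b\chi$ and using $\nu\leqslant\varrho^3$, we find
\[
\pm c_1\eta\dual{\chi,u^\pm-u^1}\geqslant c_1\eta b\nm\chi^2-C(\varrho^3+\eta^2).
\]
Adding the two inequalities gives $\dual{\chi,u^+-u^-}\geqslant2b\nm\chi^2-C(\varrho^3/\eta+\eta)$. If $C_0\varrho^3\leqslant\eta\leqslant c_0$ with $C_0$ large and $c_0$ small, then $\nm{u^+-u^-}\geqslant b\nm\chi\geqslant2c_0$. Any minimizer of the common discrete functional is therefore at distance at least $c_0$ from $u^+$ or from $u^-$.\qed

\section{Conclusion}

For a noise with a fixed deterministic profile and a target carried by an independent filtration, the optimal control without control cost is bang-bang wherever the noise acts. If the profile is continuous and nowhere zero, the noise stabilizes the problem on the scale $\varrho^3$. When $u_*<0<u^*$, this scale marks the transition to bang-bang behavior for the zero target. It also determines the resolution $\tau\asymp\varrho^4$, $h\asymp\varrho^2$ at which the scheme begins to approximate the controls uniformly over rough targets and over $\nu$.

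Several questions remain. We do not know the best exponent $q$ in \eqref{growth}, and hence the best power in \eqref{conv}. We have proved growth of the cost, but not the measure condition on the adjoint state itself. The limit \eqref{limit} is established only for the zero target, and we have no closed formula for $e$.

\appendix
\section{Two results on the boundary heat kernel}

\noindent{\bf Proof of Lemma \ref{kernel}.} (i) A bounded convex domain satisfies volume doubling and the scale-invariant Poincar\'e inequality. Its Neumann heat kernel is therefore continuous up to the boundary and obeys two-sided Gaussian bounds; see \cite{St,GS}. Thus the kernel of $k(r)$ satisfies
\[
C^{-1}r^{-d/2}e^{-C|x-z|^2/r}\leqslant k(r;x,z)\leqslant Cr^{-d/2}e^{-|x-z|^2/(Cr)}\qquad(x,z\in\Gamma,\ 0<r\leqslant2T).
\]
The surface ball $\Gamma(x,s)$ has measure comparable to $s^{d-1}$ for $s\leqslant\operatorname{diam}\Gamma$. Hence $\sqrt r\int_\Gamma k(r;x,z)\dd z\asymp1$. A decomposition into dyadic annuli gives
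\[
\sqrt r\int_\Gamma k(r;x,z)|g(z)-g(x)|\dd z\lesssim\sum_{j\geqslant0}\frac{2^{j(d-1)}e^{-c4^j}}{|\Gamma(x,2^j\sqrt r)|}\int_{\Gamma(x,2^j\sqrt r)}|g(z)-g(x)|\dd z .
\]
At a Lebesgue point of $g$, the right side is bounded in $r$ and tends to zero as $r\to0$. At such a point $\sqrt r\,\kappa(r,x)$ is thus bounded, and its lower limit at $r=0$ is at least $c|g(x)|$. If $g(x)\neq0$, then \eqref{excited} holds for some $m$. Under (B), all these bounds are uniform in $x$.

(ii) By \eqref{kbound} and density, it suffices to consider a smooth $\varphi$ with compact support in the relative interior of one face. Choose coordinates with this face in $\{x_d=0\}$ and $\mathcal O\subset\{x_d>0\}$, and let $\Delta'$ be the Laplacian on $\R^{d-1}$. The function
\[
w(r,x):=e^{-r}(\pi r)^{-1/2}e^{-x_d^2/(4r)}(e^{r\Delta'}\varphi)(x')
\]
solves $\partial_rw=\Delta w-w$ in $\mathcal O$ with initial value $\mathcal R\varphi$, and $\partial_{\mathbf n}w=0$ on the chosen face. The other faces have positive distance from the support of $\varphi$. On them, $w$ and each of its derivatives are $O(e^{-c/r})$. Duhamel's formula gives
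\[
\tr w(r)=k(r)\varphi+\int_0^rk(r-s)\partial_{\mathbf n}w(s)\dd s .
\]
The derivative of the integral is $\int_0^rk(r-s)\partial_s\partial_{\mathbf n}w(s)\dd s$, which is bounded as $r\to0$. Therefore $r^{3/2}\Lambda(r)\varphi=-r^{3/2}\tr\partial_rw(r)+o(1)$, and this tends to $(2\sqrt\pi)^{-1}\varphi$ in $L^2(\Gamma)$.\qed

\end{document}
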